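\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Limit theorems for analytic inference\\ in finite populations via nested samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short proof of the functional central limit theorem of Conti and Di Iorio for the H\'ajek estimator under high entropy designs, and of the validity of their resampling procedure.
A rejective sample and a Poisson sample are first coupled so that one contains the other.
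The uniform distance between the two weighted processes is then given by a single linear statistic, and the limit theorem for independent summands carries over by comparing expectations.
No limit theorem, expansion of inclusion probabilities or maximal inequality for rejective sampling is used.
\end{abstract}

\section{Introduction}\label{s1}

The asymptotic theory of unequal probability sampling with fixed sample size goes back to H\'ajek \cite{H64}, who established the asymptotic normality of linear statistics under rejective sampling.
Inference on quantiles and other nonlinear parameters calls for a limit theorem for the whole estimated distribution function.
Conti and Di Iorio \cite{CD} obtained one for superpopulation inference. Their Proposition 1 says that the design error and the model error of the H\'ajek estimator converge to independent Gaussian processes. Their Proposition 4 says that a two-phase resampling scheme reproduces this limit.

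The hard part of both results is the convergence of the design error for a fixed population, which \cite{CD} takes from work later published as \cite{CMMA}.
The proofs of this kind of statement known to us have two separate parts. Finite-dimensional convergence is deduced from H\'ajek's theorem, which rests on a fine asymptotic analysis of the rejective design. Tightness is then proved by an inequality for dependent variables.
This is the route of \cite{CMMA}.
In \cite{BLR17}, tightness comes from bounds on correlations up to order four, obtained from the expansions in \cite{BLR12}.
In \cite{BCC} and \cite{Pas}, H\'ajek's theory is combined with an equicontinuity argument under entropy conditions.
The general theorem of \cite{HW} assumes finite-dimensional convergence. Its maximal inequality was recently shown in \cite{Pop} to need a further hypothesis, which is verified there for rejective sampling through negative association.

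In the present paper both parts are replaced by one elementary comparison with Poisson sampling. All claims of Propositions 1 and 4 of \cite{CD} are proved, and the only limit theorems quoted concern independent variables.

The ingredients have earlier sources. Coupling a fixed size sample with a Poisson sample is H\'ajek's idea (\cite{H60}, \cite{H64}).
The stochastic monotonicity of a conditional Poisson sample in its size goes back to \cite{Ef} and \cite{JN}.
Lemma \ref{nest} below is the explicit coupling of \cite[Lemma 2.2]{BBKM}, performed for several units at once and justified by symmetry.
The principle that monotonicity permits conditioning in the limit is due to Nerman \cite{Ne}, who proved it for random vectors, together with convergence of moments; see also \cite{Ja}. His theorem is not invoked, but Lemma \ref{transfer} is a functional version of it.
What is added here is the observation that nesting controls the \emph{supremum} norm, so that tightness under the fixed size design needs no argument of its own. The same coupling also compares the Poisson parameters with the inclusion probabilities accurately enough to avoid any expansion.

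Section \ref{s2} lists the assumptions and the classical tools. Section \ref{s3} states the limit theorems for the H\'ajek process, and Section \ref{s4} those for resampling. The proofs are in the Appendix.

\section{Assumptions and basic tools}\label{s2}

A design is a probability distribution of a sample $s\subset\{1,\dots,N\}$. We write $D_i=I_{(i\in s)}$, and $\pi_i=\E[D_i]$ for the inclusion probabilities.
The Poisson design with parameters $p_i\in(0,1]$ is
\[
Po(s)=\prod_{i\in s}p_i\prod_{i\notin s}(1-p_i),
\]
and the rejective design $R$ of size $n<N$ is $Po$ conditioned on $|s|=n$.
Multiplying all the odds $p_i/(1-p_i)$ by one constant leaves $R$ unchanged, and we choose this constant so that $\sum_i p_i=n$. In general the $p_i$s differ from the inclusion probabilities of $R$.
With $d_H(P,R)=\sum_s(\sqrt{P(s)}-\sqrt{R(s)})^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tv}
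\sum_s|P(s)-R(s)|\le 2\sqrt{d_H(P,R)} .
\end{equation}

The assumptions are those of \cite{CD}.
\begin{itemize}
\item[H1.] The population size $N$ tends to infinity.
\item[H2.] The population values are realizations of $i.i.d.$ copies of $(Y,T)$, with law $\MP$. Here $Y$ is the study variable, with distribution function (d.f.) $F$, and $T$ is the vector of design variables. The size variable $X$ is a positive function of $T$.
\item[H3.] The design $P$ has fixed size $n$ and inclusion probabilities $\pi_i=nx_i/\sum_j x_j$, and $\E_\MP[\pi_i(1-\pi_i)]\to d>0$.
\item[H4.] $n/N\to f\in(0,1)$.
\item[H5.] $d_H(P,R)\to0$ almost surely, $R$ being the rejective design with inclusion probabilities $\pi_1,\dots,\pi_N$.
\item[H6.] $\E_\MP[X^2]<\infty$.
\end{itemize}
Put $\mu=\E_\MP[X]$ and $\pi=fX/\mu$. By the strong law of large numbers and bounded convergence, $\pi\le1$ almost surely and $d=\E_\MP[\pi(1-\pi)]$.

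\begin{rem}
The covariance kernel in \cite{CD} contains $\E_\MP[X^{-1}]$, which is therefore taken to be finite throughout.
This is automatic if H3 holds with probability one for each $N$. Indeed, $\pi_1\le1$ then gives $(n-1)\operatorname{ess\,sup}X\le(N-1)\operatorname{ess\,inf}X$ (cf.\ \cite[Section 3]{BLR17}).
The proofs below need the formula for $\pi_i$ only for all large $N$, almost surely, and they allow $X$ to take values arbitrarily close to $0$. The d.f.\ $F$ need not be continuous.
\end{rem}

Let $\DD=D[-\infty,\infty]$ carry the supremum norm $\|\cdot\|$ and the $\sigma$-field generated by the coordinates. A \emph{test function} is a measurable $\phi$ with $|\phi|\le1$ and $|\phi(z)-\phi(z')|\le\|z-z'\|$. Set
\[
\rho(V,V')=\sup_\phi\big|\E[\phi(V)]-\E[\phi(V')]\big| .
\]
All limit processes below have tight laws for the supremum norm. For such a limit, weak convergence in this norm, written $V_N\Rightarrow V$, is equivalent to $\E[\phi(V_N)]\to\E[\phi(V)]$ for each test function, and also to $\rho(V_N,V)\to0$ (\cite[Sections 1.7, 1.12]{VW}). It implies weak convergence in the Skorokhod topology. The same conventions apply to product spaces.

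Besides the strong law, Lindeberg's theorem and the usual rules of weak convergence, the following classical facts are used.
\begin{itemize}
\item[T1.] (Prokhorov \cite{Pr}.) For each $N$ let $\zeta_1,\dots,\zeta_N$ be independent and centered, and put $v_k=\sum_{i\le k}\V[\zeta_i]$. Suppose that $v_N\to v\in(0,\infty)$ and $\sum_i\E[\zeta_i^2I_{(|\zeta_i|>\epsilon)}]\to0$ for every $\epsilon>0$. Then the polygonal line through the points $(v_k/v_N,\sum_{i\le k}\zeta_i)$, $0\le k\le N$, converges weakly in $C[0,1]$ to $\sqrt v$ times a Brownian motion.
\item[T2.] (Donsker; \cite[Theorem 19.3]{V}.) The empirical process $\alpha_N$ of $N$ independent uniform variables converges weakly, in the supremum norm, to a Brownian bridge.
\item[T3.] (Extended continuous mapping; \cite[Theorem 18.11]{V}.) Suppose that $V_N\Rightarrow V$, and that $\psi_N(z_N)\to\psi(z)$ whenever $z_N\to z$ with $z$ in a set carrying $V$. Then $\psi_N(V_N)\Rightarrow\psi(V)$. In particular, if $V$ has continuous paths on $[0,1]$ and the d.f.s $\tau_N$ converge uniformly to $\tau$, then $V_N\circ\tau_N\Rightarrow V\circ\tau$.
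\end{itemize}

\section{H\'ajek process under high entropy designs: asymptotic results}\label{s3}

The population d.f.\ and its H\'ajek estimator are
\[
F_N(y)=\frac1N\sum_{i=1}^NI_{(y_i\le y)},\qquad
\widehat F_H(y)=\frac{\sum_{i}D_i\pi_i^{-1}I_{(y_i\le y)}}{\sum_{i}D_i\pi_i^{-1}} .
\]
The total error splits into a design error $W_n^H=\sqrt n(\widehat F_H-F_N)$ and a model error $W_N=\sqrt N(F_N-F)$:
\begin{equation}\label{dec}
W^H=\sqrt n(\widehat F_H-F)=W_n^H+\sqrt{n/N}\,W_N .
\end{equation}
Write $e_y=I_{(Y\le y)}-F(y)$. Let $W_1$, $W_2$ be independent centered Gaussian processes with kernels
\begin{align}
C_1(y,t)&=f\Big\{\E_\MP\big[(\pi^{-1}-1)e_ye_t\big]-\frac1d\,\E_\MP[\pi e_y]\,\E_\MP[\pi e_t]\Big\},\label{C1}\\
C_2(y,t)&=F(y\wedge t)-F(y)F(t),\nonumber
\end{align}
and let $W=W_1+\sqrt f\,W_2$, whose kernel is $C_1+fC_2$. The following is Proposition 1 of \cite{CD}.

\begin{prop}\label{main}
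Under {\rm H1--H6} the following statements are true.

\noindent{\rm Claim 1 (Conditional convergence).} For almost every sequence of population values, $W_n^H\Rightarrow W_1$ conditionally on these values.

\noindent{\rm Claim 2 (Unconditional convergence).} $W_n^H\Rightarrow W_1$ under the joint law of population and sample.

\noindent{\rm Claim 3 (Joint convergence).} $(W_n^H,W_N)\Rightarrow(W_1,W_2)$. Thus the two errors are asymptotically independent, and $W^H\Rightarrow W$.
\end{prop}

\begin{rem}
With $K_l(y)=\E_\MP[X^l\,|\,Y\le y]$, expanding the products in \eqref{C1} gives
\begin{align*}
C_1(y,t)={}&f\Big\{\frac\mu fK_{-1}(y\wedge t)-1\Big\}F(y\wedge t)
-\frac{f^3}{d}\Big(1-\frac{K_1(y)}\mu\Big)\Big(1-\frac{K_1(t)}\mu\Big)F(y)F(t)\\
&-f\Big\{\frac\mu f\big(K_{-1}(y)+K_{-1}(t)-\E_\MP[X^{-1}]\big)-1\Big\}F(y)F(t).
\end{align*}
In \cite{CD} the last ``$-1$'' is printed inside the round brackets. The two formulas agree when $X$ is scaled so that $\mu=f$, which does not affect the design. For other scalings the bracket must be placed as above: the printed formula gives $C_1(\infty,\infty)=\mu-f$, whereas $W_n^H(\infty)=0$.
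\end{rem}

Claim 1 uses the superpopulation only through a law of large numbers. It pays to isolate this, because the resampled populations obey the same law.
Let $\G$ be the countable family of functions of $(x,y)\in(0,\infty)\times\mathbb R$ consisting of
\[
x^lI_{(y\le t)},\qquad x^lI_{(y<t)},\qquad r_k(x)=x^{-1}I_{(x<1/k)},
\]
where $l\in\{-1,0,1,2\}$, $k\in\{1,2,\dots\}$, and $t$ is rational, an atom of $F$, or $+\infty$.
Write $Qg=\int g\,dQ$. A sequence of probability measures $Q_N$ is called \emph{regular} if
\[
Q_Ng\to\E_\MP[g(X,Y)]\quad\text{for every }g\in\G .
\]
By monotonicity in $t$, as in the proof of the Glivenko--Cantelli theorem, the convergence for $x^lI_{(y\le t)}$ is then uniform over all $t$. Moreover $\lim_k\lim_NQ_Nr_k=0$, because $\E_\MP[X^{-1}]<\infty$.

\begin{prop}\label{fixed}
For each $N$ let $(x_i,y_i)$, $i=1,\dots,N$, be non-random values, which may depend on $N$, and suppose that their empirical measures $Q_N$ form a regular sequence. Let $P$ have fixed size $n$ and inclusion probabilities $nx_i/\sum_jx_j$, with $n/N\to f$ and $d_H(P,R)\to0$. Then $W_n^H\Rightarrow W_1$.
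\end{prop}

\section{Multinomial resampling: theoretical properties}\label{s4}

Let $\widehat Q_N$ be the probability measure giving mass proportional to $D_i/\pi_i$ to the point $(x_i,y_i)$. Its $y$-marginal has d.f.\ $\widehat F_H$. The scheme studied in \cite{CD}, and attributed there to Pfeffermann and Sverchkov, runs as follows.
\begin{description}
\item[Phase 1.] Form a pseudo-population $(x_i^*,y_i^*)$, $i=1,\dots,N$, by $N$ independent draws from $\widehat Q_N$. Denote the law of these draws by $\MP^*$.
\item[Phase 2.] Select $n$ of its units by a design $P^*$ with inclusion probabilities $\pi_i^*=nx_i^*/\sum_jx_j^*$.
\end{description}
Let $F_N^*$ be the d.f.\ of the pseudo-population and $\widehat F_H^*$ its H\'ajek estimator, and set
\[
W_n^{H*}=\sqrt n(\widehat F_H^*-F_N^*),\qquad
W_N^*=\sqrt N(F_N^*-\widehat F_H),\qquad
W^{H*}=\sqrt n(\widehat F_H^*-\widehat F_H).
\]
In \cite{CD} the design $P^*$ is required to satisfy the same assumptions as $P$. Only the following weak form of this requirement is needed. Here $R^*$ is the rejective design with inclusion probabilities $\pi_i^*$, and $d_H(P^*,R^*)$ is set equal to $2$ if some $\pi_i^*$ exceeds $1$.
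\begin{itemize}
\item[H5$^*$.] For almost every sequence of population values, $d_H(P^*,R^*)\to0$ in probability with respect to the sample and Phase 1.
\end{itemize}

A functional $\theta$ with values in a normed space is \emph{continuously Hadamard differentiable} at $F$ if it has a Hadamard derivative $\theta'_H$ at each $H$ near $F$, and $(H,h)\mapsto\theta'_H(h)$ is continuous at the points $(F,h)$. By the mean value inequality, this implies
\begin{equation}\label{had}
\sqrt n\,\big\{\theta(H_N+h_N/\sqrt n)-\theta(H_N)\big\}\to\theta'_F(h)\qquad\text{whenever }H_N\to F,\ h_N\to h,
\end{equation}
which is the only property of $\theta$ that we use.

A limit relation holds \emph{on sets of probability tending to $1$} if there are events $S_N$, of probability tending to $1$, such that it holds along every sequence of outcomes taken from $S_1,S_2,\dots$
If $\Delta_{N,j}\to0$ in probability for each $j=1,2,\dots$, then all these limits hold simultaneously in this sense. It suffices to take
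\begin{equation}\label{good}
S_N=\Big\{\sum_j2^{-j}\min(|\Delta_{N,j}|,1)\le\epsilon_N\Big\},
\end{equation}
with $\epsilon_N\to0$ slowly enough. The following is Proposition 4 of \cite{CD}.

\begin{prop}\label{boot}
Assume {\rm H1--H6} and {\rm H5$^*$}. For almost every sequence of population values, the following statements hold on sets of samples of $P$-probability tending to $1$.

\noindent{\rm Claim 1.} Given the population, the sample and the pseudo-population, $W_n^{H*}\Rightarrow W_1$, on sets of pseudo-populations of $\MP^*$-probability tending to $1$.

\noindent{\rm Claim 2.} Given the population and the sample, $W_n^{H*}\Rightarrow W_1$.

\noindent{\rm Claim 3.} Given the population and the sample, $(W_n^{H*},W_N^*)\Rightarrow(W_1,W_2)$, and
\begin{itemize}
\item[{\rm R1.}] $W^{H*}\Rightarrow W$;
\item[{\rm R2.}] $\sqrt n\,(\theta(\widehat F_H^*)-\theta(\widehat F_H))\Rightarrow\theta'_F(W)$ for every $\theta$ continuously Hadamard differentiable at $F$.
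\end{itemize}
\end{prop}

\section{Appendix}

The first two lemmas hold for any rejective design $R$, with parameters $p_i$ summing to $n$ and inclusion probabilities $\pi_i$.

\begin{Lemma}\label{nest}
There are random samples $s\sim R$ and $s'\sim Po$ such that one always contains the other, and $s$ is independent of $|s'|$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Take independent $s\sim R$ and $\sigma\sim Po$. If $|\sigma|\ge n$, add to $s$ a simple random sample of $|\sigma|-n$ units of $\sigma\setminus s$. Otherwise, remove from $s$ a simple random sample of $n-|\sigma|$ units of $s\setminus\sigma$. The resulting set $s'$ is nested with $s$, and $|s'|=|\sigma|$ is independent of $s$.

To find the law of $s'$, condition on the intersection $A$ and the symmetric difference $B$ of $s$ and $\sigma$. These determine both $|\sigma|=2|A|+|B|-n$ and the product $Po(s)Po(\sigma)$. Hence $(s,\sigma)$ is obtained by splitting $B$ uniformly at random into two parts of prescribed sizes. Now $\sigma$ and $s'$ both lie between $A$ and $A\cup B$, have the same fixed size, and have laws invariant under permutations of $B$. So they have the same conditional law, and $s'\sim Po$.
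\end{proof}

From now on $D_i$ and $\xi_i$ denote the inclusion indicators of these two samples $s$ and $s'$.

\begin{Lemma}\label{compare}
The following inequalities hold.
\begin{itemize}
\item[{\rm(i)}] $\sum_i|p_i-\pi_i|\le\sqrt N$.
\item[{\rm(ii)}] $\E\big|\sum_ia_i(D_i-\pi_i)\big|\le3\sqrt N$ for all constants $|a_i|\le1$.
\item[{\rm(iii)}] $p_i\cdot N^{-1}\sum_j\pi_j(1-p_j)\le2\pi_i$ for every $i$.
\end{itemize}
\end{Lemma}

\begin{proof}[\textbf{Proof}]
By nesting, $\E\sum_i|\xi_i-D_i|=\E\big||s'|-n\big|\le\V[|s'|]^{1/2}\le\sqrt N$, which gives (i).
For (ii), write $D_i-\pi_i=(D_i-\xi_i)+(\xi_i-p_i)+(p_i-\pi_i)$. Each of the three terms contributes at most $\sqrt N$.

For (iii), exchanging the units $i$ and $j$ in a sample shows that
\[
p_i(1-p_j)\,R(i\notin s,\ j\in s)=p_j(1-p_i)\,R(i\in s,\ j\notin s).
\]
The left side is at least $p_i(1-p_j)(\pi_j-\pi_i)$, and the right side is at most $\pi_i$. Hence $p_i(1-p_j)\pi_j\le2\pi_i$, and we average over $j$.
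\end{proof}

In the next two lemmas the hypotheses of Proposition \ref{fixed} are in force. Define
\[
Z_N(y)=\frac1{\sqrt N}\sum_i\frac{\xi_i-p_i}{\pi_i}I_{(y_i\le y)},\qquad
U_N=\frac1{\sqrt N}\sum_i(\xi_i-p_i)=\frac{|s'|-n}{\sqrt N},
\]
\[
\Lambda(y)=\E_\MP[(\pi^{-1}-1)I_{(Y\le y)}],\qquad b(y)=\E_\MP[(1-\pi)I_{(Y\le y)}]\in[0,1].
\]

\begin{Lemma}\label{poisson}
The variances $\V[Z_N(y)]$ are bounded in $N$ and $y$, and $(Z_N,U_N)\Rightarrow(Z,U)$, a centered Gaussian pair with
\[
\C[Z(y),Z(t)]=\Lambda(y\wedge t),\qquad\C[Z(y),U]=b(y),\qquad\V[U]=d .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
We have $\pi_i=c_Nx_i$ with $c_N=n/\sum_jx_j\to f/\mu$. Regularity therefore gives, uniformly in $y$,
\begin{equation}\label{mom}
\frac1N\sum_i\frac{\pi_i(1-\pi_i)}{\pi_i^l}I_{(y_i\le y)}\to\E_\MP\Big[\frac{\pi(1-\pi)}{\pi^l}I_{(Y\le y)}\Big],\qquad l=0,1,2 .
\end{equation}
It also shows that $L_N(\delta)=N^{-1}\sum_i\pi_i^{-1}I_{(\pi_i<\delta)}$ satisfies $\lim_{\delta\to0}\limsup_NL_N(\delta)=0$.

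By \eqref{mom} and Lemma \ref{compare}(i), $N^{-1}\sum_j\pi_j(1-p_j)\to d$. For large $N$, Lemma \ref{compare}(iii) then gives $p_i\le3\pi_i/d$ for all $i$, and hence $|p_i-\pi_i|\le3\pi_i/d$. Separating the units with $\pi_i<\delta$, we get
\[
\frac1N\sum_i\frac{|p_i-\pi_i|}{\pi_i^2}\le\frac1{\delta^2\sqrt N}+\frac3dL_N(\delta),
\]
so the left side tends to $0$. Consequently $\pi_i(1-\pi_i)$ may be replaced by $p_i(1-p_i)$ in \eqref{mom}. For $l=0,1,2$, this says that $\V[U_N]\to d$, that $\C[Z_N(y),U_N]\to b(y)$, and that $\Lambda_N(y)=\V[Z_N(y)]\to\Lambda(y)$ uniformly.

The variables $\zeta_i=(\xi_i-p_i)/(\pi_i\sqrt N)$ dominate the summands of $Z_N(y)$ and $U_N$ in absolute value, and
\[
\sum_i\E[\zeta_i^2I_{(|\zeta_i|>\epsilon)}]\le\frac3d\,L_N\Big(\frac1{\epsilon\sqrt N}\Big)\to0 .
\]
Lindeberg's theorem now gives the finite-dimensional limits of $(Z_N,U_N)$.
Finally, number the units so that $y_1\le\dots\le y_N$. Then $Z_N$ is the polygonal line of T1 composed with the d.f.\ $\Lambda_N/\Lambda_N(\infty)$, and $\Lambda(\infty)\ge d>0$. By T1 and T3, $Z_N$ converges weakly to a tight limit. So the pair $(Z_N,U_N)$ is asymptotically tight, and it converges.
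\end{proof}

The central step is the passage from the Poisson sample to the rejective one. Put
\[
G_N(y)=\frac1{\sqrt N}\sum_i\frac{D_i-\pi_i}{\pi_i}I_{(y_i\le y)},\qquad G=Z-\frac bd\,U .
\]
The centered Gaussian process $G$ is uncorrelated with $U$, hence independent of it.

\begin{Lemma}\label{transfer}
$G_N\Rightarrow G$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Fix $\epsilon>0$. Superscripts $+$ and $-$ on $\E$ and $\rho$ denote conditioning on $\{0\le U_N\le\epsilon\}$ and $\{-\epsilon\le U_N\le0\}$ respectively, with $U$ in place of $U_N$ for the limit processes.
The limiting events have positive probability and null boundary. So Lemma \ref{poisson} gives $\rho^\pm(Z_N,Z)\to0$, and it bounds $\E^\pm[Z_N(y)^2]$ and $\E^\pm[Z(y)^2]$ by a constant $c_\epsilon$, for all $y$ and all large $N$. Truncating at the levels $\pm M$, $M\ge1$, we obtain
\[
\sup_y\big|\E^\pm[Z_N(y)]-\E^\pm[Z(y)]\big|\le M\rho^\pm(Z_N,Z)+2c_\epsilon/M ,
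\]
so the left side tends to $0$. Since $\E^\pm[Z(y)]=b(y)\E^\pm[U]/d$, the numbers
\[
\eta_N=\max_\pm\,\sup_y\big|\E^\pm[Z_N(y)]\big|\qquad\text{satisfy}\qquad\limsup_N\eta_N\le\epsilon/d .
\]

Let $\widetilde Z_N$ be defined like $Z_N$, with $D_i$ in place of $\xi_i$. Then $G_N=\widetilde Z_N-\E[\widetilde Z_N]$, and $\widetilde Z_N$ is independent of $U_N$ by Lemma \ref{nest}.
When $U_N\ge0$ we have $s\subset s'$, so $Z_N-\widetilde Z_N$ is nonnegative and nondecreasing in $y$. When $U_N\le0$ it is nonpositive. The signs give
\[
\E^-[Z_N(y)]\le\E[\widetilde Z_N(y)]\le\E^+[Z_N(y)],\qquad\text{so that}\qquad\big\|\E[\widetilde Z_N]\big\|\le\eta_N ,
\]
and the monotonicity gives
\[
\E^+\|Z_N-\widetilde Z_N\|=\E^+[Z_N(\infty)]-\E[\widetilde Z_N(\infty)]\le2\eta_N .
\]
Thus $\E^+\|G_N-Z_N\|\le3\eta_N$. Also $\E^+\|Z-G\|\le\epsilon/d$. The conditioning changes the law of neither $G_N$ nor $G$, and therefore
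\[
\rho(G_N,G)\le3\eta_N+\rho^+(Z_N,Z)+\epsilon/d .
\]
Hence $\limsup_N\rho(G_N,G)\le4\epsilon/d$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{fixed}}]
By \eqref{tv} we may assume $P=R$. The numerator of $\widehat F_H$ equals $NF_N+\sqrt N\,G_N$, and its denominator equals $N+\sqrt N\,G_N(\infty)$. Since $\|F_N-F\|\to0$ by regularity, Lemma \ref{transfer} and T3 give
\[
W_n^H=\sqrt{\frac nN}\;\frac{G_N-F_N\,G_N(\infty)}{1+G_N(\infty)/\sqrt N}\ \Rightarrow\ \sqrt f\,\big(G-F\,G(\infty)\big).
\]
The kernel of $G$ is
\[
\E_\MP\big[(\pi^{-1}-1)I_{(Y\le y)}I_{(Y\le t)}\big]-\frac1d\,\E_\MP\big[(1-\pi)I_{(Y\le y)}\big]\,\E_\MP\big[(1-\pi)I_{(Y\le t)}\big].
\]
By bilinearity, passing to $G-F\,G(\infty)$ replaces the two indicators by $e_y$ and $e_t$. As $\E_\MP[e_y]=0$, the limit has kernel \eqref{C1}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}}]
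Since $\G$ is countable, the strong law shows that almost every sequence of populations is regular. Claim 1 is then Proposition \ref{fixed}.

The other claims follow by conditioning, as in \cite{CD}. The process $W_N$ has the law of $\alpha_N\circ F$, so $W_N\Rightarrow W_2$ by T2. Take $W_1$ independent of the population, and let $\phi$ be a test function on $\DD\times\DD$. Given the population, $W_N$ is fixed, and so
\begin{equation}\label{cond}
\big|\E\big[\phi(W_n^H,W_N)-\phi(W_1,W_N)\,\big|\,\text{population}\big]\big|\le\rho_N\le2,
\end{equation}
where $\rho_N$ is the distance $\rho(W_n^H,W_1)$ computed given the population. By Claim 1 and bounded convergence, the left side of \eqref{cond} tends to $0$ in mean. Conditioning on $W_1$ shows that $\E[\phi(W_1,W_N)]\to\E[\phi(W_1,W_2)]$. Hence $(W_n^H,W_N)\Rightarrow(W_1,W_2)$. Together with \eqref{dec}, this proves Claims 2 and 3.
\end{proof}

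\begin{proof}[\textbf{Proof of Proposition \ref{boot}}]
Fix a sequence of populations with regular empirical measures $Q_N$, for which the limits in H5 and H5$^*$ hold. Let $Q_N^*$ be the empirical measure of the pseudo-population. We show that regularity passes from $Q_N$ to $\widehat Q_N$, and then to $Q_N^*$.

Let $g\in\G$ and $g_k=g\,I_{(x\ge1/k)}$, so that $0\le g-g_k\le r_k$. Since $\pi_i=c_Nx_i\le1$ and $c_N\to f/\mu$, there is a constant $M_k$ such that $g_k(x_i,y_i)\le g_k(x_i,y_i)/\pi_i\le M_k$ for all $i$ and all large $N$. We treat $g_k$ by Lemma \ref{compare}(ii) in the first line below, and by the variance of an $i.i.d.$ mean in the second. In both lines $g-g_k$ is bounded through its expectation. This gives
\begin{align}
\E_R\Big|\frac1N\sum_i\frac{D_i}{\pi_i}\,g(x_i,y_i)-Q_Ng\Big|&\le\frac{3M_k}{\sqrt N}+2\,Q_Nr_k,\label{lln1}\\
\E_{\MP^*}\big|Q_N^*g-\widehat Q_Ng\big|&\le\frac{M_k}{\sqrt N}+2\,\widehat Q_Nr_k.\label{lln2}
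\end{align}
Let $N\to\infty$ and then $k\to\infty$ in \eqref{lln1}. Dividing by the weighted mean of the function $1\in\G$, we find that $\widehat Q_Ng\to\E_\MP[g(X,Y)]$ in $R$-probability, hence in $P$-probability by \eqref{tv}. By H5$^*$, also $\E_{\MP^*}[d_H(P^*,R^*)]\to0$ in $P$-probability.
So \eqref{good} provides sets of samples, of probability tending to $1$, along which $\widehat Q_N$ is regular and $\E_{\MP^*}[d_H(P^*,R^*)]\to0$. Fix any sequence of samples from these sets.

By \eqref{lln2}, $Q_N^*g\to\E_\MP[g(X,Y)]$ in $\MP^*$-probability for every $g\in\G$. Using \eqref{good} again, $Q_N^*$ is regular and $d_H(P^*,R^*)\to0$ on sets of $\MP^*$-probability tending to $1$. Proposition \ref{fixed}, applied to the pseudo-populations, gives Claim 1.

Regularity of $\widehat Q_N$ implies $\|\widehat F_H-F\|\to0$. As in \cite{BF}, $W_N^*$ has the law of $\alpha_N\circ\widehat F_H$, so $W_N^*\Rightarrow W_2$ by T2 and T3.
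Inequality \eqref{cond} holds for the starred processes given the pseudo-population, and by Claim 1 its left side tends to $0$ in $\MP^*$-probability, hence in mean. The end of the preceding proof then gives $(W_n^{H*},W_N^*)\Rightarrow(W_1,W_2)$. This contains Claim 2, and R1 follows from $W^{H*}=W_n^{H*}+\sqrt{n/N}\,W_N^*$.
Finally, R2 follows from R1, \eqref{had} and T3, applied to the maps $\psi_N(h)=\sqrt n\,\{\theta(\widehat F_H+h/\sqrt n)-\theta(\widehat F_H)\}$.
\end{proof}

\end{document}
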